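\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{times}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\reg}{\mathrm{Regret}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\bit}{\mathrm{bit}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assump}{Assumption}

\title{Learning to Control in Metric Space at the Noiseless Bandit Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic learning of an unknown deterministic control system whose optimal $Q$-functions are $L$-Lipschitz on a state-action space of diameter $D$ and dimension $d>1$. For $L_2$-Lipschitz transitions, Yang, Ni and Wang proved regret $O(H((1+L_2)LDK)^{d/(d+1)})$ after $K$ episodes of length $H$. We give an algorithm with regret $O(LD(HK)^{1-1/d})$ for \emph{arbitrary} transitions, provided that the states alone have dimension less than $d$ and that $K$ exceeds a polynomial in $H$. We prove a matching lower bound, with no logarithmic gap. Such a system is therefore as easy to learn as a noiseless Lipschitz bandit with $HK$ rounds. Under exactly the assumptions of Yang, Ni and Wang, the algorithm has regret $O((1+L_2)LDH^{1-1/(d+2)}K^{1-1/d}+H^2)$, which lowers the exponents of both $H$ and $K$. The algorithm propagates upper bounds in both directions of time, and the analysis shows that its large Bellman errors form a graph without short cycles.
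\end{abstract}

\section{Introduction}

An agent that controls a system with continuous states rarely sees the same situation twice, so it has to transfer what it learns from one point to others. A metric in which the optimal $Q$-functions are Lipschitz is one of the weakest structures that allow this.

Yang, Ni and Wang \cite{YNW} studied this model for deterministic systems. They assumed that $Q^*_h$ is $L$-Lipschitz, that the transition function is $L_2$-Lipschitz, and that the state-action space has diameter $D$ and doubling dimension $d$. Their main theorem bounds the regret of an optimistic nearest-neighbor method by
\begin{equation}\label{eq:ynw}
O\Big(H\big((1+L_2)LDK\big)^{\frac{d}{d+1}}\Big).
\end{equation}
(Their abstract displays the exponent $(d-1)/d$, in a bound that carries an extra factor $H$ and the constant $L_2$. The theorem they prove is \eqref{eq:ynw}.) Their lower bound concerns a discrete metric at a single scale, and does not determine the rate in a fixed dimension.

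A natural benchmark is the problem without dynamics. Maximizing an $L$-Lipschitz function of $d>1$ variables from $T$ exact evaluations costs regret of order $LDT^{1-1/d}$. In this paper we reach that benchmark with $T=HK$. Suppose the state space has smaller dimension than the state-action space, as it does when the action is a real number or vector. Then, once $K$ exceeds a polynomial in $H$, our algorithm has regret
\[
O\big(LD\,(HK)^{1-1/d}\big).
\]
The transition function may be discontinuous everywhere. We show that no algorithm does better, even if the transition function is known and $1$-Lipschitz. This determines the minimax regret in $H$, $K$, $L$ and $D$ simultaneously, and shows that $L_2$ plays no role in it.

We also cover the remaining cases, although not sharply in $H$. Under the assumptions of \cite{YNW} alone, the leading term of our bound is $(1+L_2)LDH^{1-1/(d+2)}K^{1-1/d}$. For any product metric, the factor $1+L_2$ can be replaced by a logarithm. Finally, some condition on the states or the transitions is needed: without one, every deterministic algorithm misses the benchmark by a factor of order $(H/\log H)^{1/d}$.

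The algorithm differs from that of \cite{YNW} in two ways. First, it uses each observed Bellman equation in both directions, so that a low estimate at a state-action pair also lowers the estimate at its successor. If two nearby pairs have distant successors, this ties the estimates at those successors together. Few such ties can be added before the next one is implied by a short chain of old ones, and this replaces continuity of the transitions. Second, the algorithm updates its estimates during an episode. We show that the price of doing so depends on the dimension of the states only.

\section{Related Literatures}

For deterministic systems, Wen and Van Roy \cite{WV} introduced optimistic constraint propagation and bounded its regret by the eluder dimension of the hypothesis class. That dimension is infinite for Lipschitz functions on a continuum. The closest work to ours is \cite{YNW}, whose method was developed further by Shen and Yang \cite{SY}. We know of no published bound better than \eqref{eq:ynw} for this model.

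For stochastic systems with Lipschitz $Q^*$, Song and Sun \cite{SS} and Sinclair, Banerjee and Yu \cite{SBY} obtained regret $\widetilde O(\mathrm{poly}(H)K^{(d+1)/(d+2)})$, and Cao and Krishnamurthy \cite{CK} replaced $d$ by a zooming dimension. Kernel methods \cite{DM,LLW} treat transitions that are Lipschitz in Wasserstein distance, which includes deterministic Lipschitz transitions. All of these bounds allow for noise, and their worst-case exponents in $K$ exceed that of \eqref{eq:ynw}. Without noise and without dynamics, the rate $T^{1-1/d}$ is known to be optimal \cite{GG,OL}.

Several of our tools come from elsewhere. The backward update is the one in \cite{YNW}; see also the Lipschitz value iteration of \cite{Tang}. The forward update is a metric version of the pathmax rule in heuristic search \cite{Mero} and of the upper bounds used in optimality tightening \cite{He}. Counting large Bellman errors of functions that fit all earlier data is the idea behind the Bellman eluder dimension \cite{JLM}. We carry out the count with the girth argument known from greedy spanners \cite{ADD} and online Steiner forests \cite{AAB}. Lemma~\ref{lem:reuse} combines the $(1+1/H)$ weighting of Jin et al.\ \cite{Jin} with an adaptive partition as in \cite{SBY}. That lemma alone yields the exponent $1-1/d$ of $K$, with a superlinear factor in $H$ (Theorem~\ref{thm:free}). Our main contribution is the optimal joint dependence on $H$ and $K$ for discontinuous systems.

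\section{Problem Formulation}

\subsection{Deterministic MDP}

A system consists of a state set $\cS$, an action set $\cA$, a horizon $H$, a transition function $f:\cX\to\cS$ and a reward function $r:\cX\to[0,1]$, where $\cX=\cS\times\cA$. We write $\cY=f(\cX)$ for the set of successor states and $[H]=\{1,\dots,H\}$. The optimal value functions are given by $V^*_{H+1}=0$ and
\[
Q^*_h(x)=r(x)+V^*_{h+1}(f(x)),\qquad V^*_h(s)=\sup_{a\in\cA}Q^*_h(s,a),\qquad h\in[H].
\]

\subsection{Episodic Learning and Regret}

The agent knows neither $f$ nor $r$. It plays $K$ episodes, for a total of $T=HK$ steps. At stage $h$ of episode $k$ it is in state $s^k_h$ and chooses an action $a^k_h$. With $x^k_h=(s^k_h,a^k_h)$, it then observes $r(x^k_h)$ and $s^k_{h+1}=f(x^k_h)$. As in \cite{YNW}, each action may depend on everything observed so far. The regret is
\begin{equation}\label{eq:regret}
\reg(K)=\sum_{k=1}^K\Big[V^*_1(s^k_1)-\sum_{h=1}^Hr(x^k_h)\Big]=\sum_{k=1}^K\sum_{h=1}^H g^k_h,
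\qquad g^k_h:=V^*_h(s^k_h)-Q^*_h(x^k_h)\ge0 ,
\end{equation}
where the second equality follows by telescoping. Our upper bounds hold for every sequence of initial states. Our lower bounds use a single fixed initial state.

\section{The Basic Case of Finitely Many Cells}

We first isolate the main idea in a statement that involves no metric. The reader should think of $E_i$ and $F_i$ as the errors of the agent's estimates of $Q^*_h$ and $V^*_{h+1}$ at the time of its $i$-th large Bellman error. No relation between the functions for different $i$ is assumed. This is what will let us count all stages together.

\begin{theorem}[{\bf Few Large Errors}]\label{thm:cells}
Let $f:\cX\to\cY$ be any map. Partition $\cX$ into at most $n$ cells and $\cY$ into at most $m$ cells. Let $\alpha,\eta\ge0$ and let $p\ge1$ be an integer. Suppose that $x_i\in\cX$, $E_i:\cX\to\RR$ and $F_i:\cY\to\RR$ satisfy, for each $i\in[N]$:
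\begin{enumerate}
\item each of $E_i$ and $F_i$ varies by at most $\alpha$ on every cell;
\item $|E_i(x_j)-F_i(f(x_j))|\le\eta$ for all $j<i$;
\item $E_i(x_i)-F_i(f(x_i))>4p(\alpha+\eta)$.
\end{enumerate}
Then $N\le n+m+m^{1+1/p}$.
\end{theorem}

\begin{proof}
Let $\sigma(i)$ be the smallest index $j$ such that $x_j$ lies in the cell of $x_i$. At most $n$ indices have $\sigma(i)=i$. Form a multigraph whose vertices are the cells of $\cY$. For every $i$ with $\sigma(i)<i$, add an edge $e_i$ between the cell of $f(x_{\sigma(i)})$ and the cell of $f(x_i)$.

Fix an edge $e_i$. For every earlier edge $e_j$, conditions 1 and 2 give
\[
|F_i(f(x_j))-F_i(f(x_{\sigma(j)}))|\le|E_i(x_j)-E_i(x_{\sigma(j)})|+2\eta\le\alpha+2\eta .
\]
Suppose the endpoints of $e_i$ are joined by a path of $q\ge0$ earlier edges. The path visits $q+1$ cells, so
\begin{align*}
E_i(x_i)-F_i(f(x_i))
&\le\alpha+\eta+F_i(f(x_{\sigma(i)}))-F_i(f(x_i))\\
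&\le\alpha+\eta+q(\alpha+2\eta)+(q+1)\alpha\;\le\;2(q+1)(\alpha+\eta).
\end{align*}
Condition 3 forces $q\ge2p$. Applying this to the latest edge of a cycle, we see that the graph has no loops, no parallel edges, and no cycle of length at most $2p$.

Such a graph has at most $m(1+m^{1/p})$ edges. Otherwise, repeatedly deleting vertices of degree at most $1+m^{1/p}$ would leave a nonempty subgraph in which all degrees exceed $1+m^{1/p}$. More than $m$ non-backtracking walks of length $p$ would start at any one of its vertices. Two of them would end at the same vertex, producing a cycle of length at most $2p$.
\end{proof}

The number $n$ enters the bound linearly. So if $m\le n^{c}$ for some $c<1$, a constant $p$ gives $N=O(n)$. This is why our main bound has no logarithm.

\section{Policy Exploration in Metric Space}

\subsection{Metric and Continuity}

Let $\dist$ be a known pseudometric on $\cX$. On states we use
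\[
\dist_\cS(s,s')=\sup_{a\in\cA}\dist\big((s,a),(s',a)\big).
\]
If a bounded function $Q$ is $L$-Lipschitz on $\cX$, then $\sup_aQ(\cdot,a)$ is $L$-Lipschitz for $\dist_\cS$. The condition on transitions in \cite{YNW} says exactly that $f$ is $L_2$-Lipschitz from $\dist$ to $\dist_\cS$.

\begin{definition}
A pseudometric space $\cZ$ has \emph{type} $(D,d)$, for reals $D,d>0$, if there are partitions $\cP_0=\{\cZ\},\cP_1,\cP_2,\dots$ such that $\cP_{i+1}$ cuts each cell of $\cP_i$ into at most two cells, and each cell of $\cP_i$ has diameter at most $D2^{-i/d}$.
\end{definition}

A space of diameter $D$ and integer doubling dimension $d$ has type $(4D,d)$. Indeed, $d$ rounds of cutting divide a subset of a ball into $2^d$ subsets of balls of half the radius. The cube $[0,1]^d$ with the maximum norm has type $(2,d)$. Subsets inherit the type. An $L_2$-Lipschitz image of a space of type $(D,d)$ has type $(L_2D,d)$, as one sees by fixing a preimage of each point.

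\begin{assump}\label{as:main}
The space $\cX$ has type $(D,d)$, and $Q^*_h$ is $L$-Lipschitz for every $h\in[H]$. The agent knows $L$.
\end{assump}

Our main bound needs one of the following two conditions. Each comes with a factor $\kappa\ge1$.
\begin{description}
\item[(S)] The space $(\cY,\dist_\cS)$ has type $(D,d_S)$ with $d_S\le d$, and $f$ is arbitrary. Put $\kappa=\lceil d_S/(d-d_S)\rceil$ if $d_S<d$, and $\kappa=\lceil\log_2(2T)\rceil$ if $d_S=d$.
\item[(F)] The map $f$ is $L_2$-Lipschitz. Put $\kappa=1+L_2$ and $d_S=d$.
\end{description}
In both cases $\cY$ has type $(\kappa D,d_S)$. Condition (F) is the one in \cite{YNW}. Condition (S) holds with $d_S=d$ for every product metric, since $\cS$ is then isometric to a slice $\cS\times\{a\}$ of $\cX$.

\subsection{Two-Sided Optimistic Function Approximation}

The agent keeps functions $U_1,\dots,U_H:\cX\to\RR$, which are initially equal to $H$. We write $W_h(s)=\sup_aU_h(s,a)$ and $W_{H+1}=0$. The \emph{Bellman error} at stage $h$ is
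\[
\delta_h(x)=U_h(x)-r(x)-W_{h+1}(f(x)).
\]
Let $B\subset\cX$ be the set of pairs played so far, on which $f$ and $r$ are known, and let $\eta>0$ be a tolerance. The procedure $\textsc{Refit}(B)$ applies the following cuts, in any order, until $|\delta_h(x)|\le\eta$ for all $x\in B$ and all $h\in[H]$.
\begin{itemize}
\item \emph{Backward cut.} If $\delta_h(x)>\eta$, replace $U_h$ by
\[
y\mapsto\min\big\{U_h(y),\ r(x)+W_{h+1}(f(x))+L\,\dist(y,x)\big\}.
\]
\item \emph{Forward cut.} If $\delta_h(x)<-\eta$ and $h<H$, replace $U_{h+1}$ by
\[
y\mapsto\min\Big\{U_{h+1}(y),\ U_h(x)-r(x)+L\inf_{a\in\cA}\dist\big(y,(f(x),a)\big)\Big\}.
\]
\end{itemize}

\begin{lemma}[Optimism]\label{lem:opt}
Each $U_h$ is pointwise nonincreasing in time, is always $L$-Lipschitz, and always satisfies $Q^*_h\le U_h\le H$. Every call to \textsc{Refit} terminates, and at most $2H^2T/\eta$ cuts are made in $T$ steps.
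\end{lemma}

\begin{proof}
A cut takes the minimum of two $L$-Lipschitz functions. So of the first three properties, only $Q^*_h\le U_h$ needs proof. Suppose it holds at all stages before a cut. A backward cut preserves it because
\[
Q^*_h(y)\le Q^*_h(x)+L\,\dist(y,x)\le r(x)+W_{h+1}(f(x))+L\,\dist(y,x).
\]
For a forward cut, note that $V^*_{h+1}(f(x))=Q^*_h(x)-r(x)\le U_h(x)-r(x)$. Hence for every $a$,
\[
Q^*_{h+1}(y)\le Q^*_{h+1}(f(x),a)+L\,\dist(y,(f(x),a))\le U_h(x)-r(x)+L\,\dist(y,(f(x),a)).
\]
In particular $\delta_H=U_H-r\ge0$, so some cut applies whenever the stopping rule fails.

A backward cut lowers $U_h(x)$ by more than $\eta$, and a forward cut lowers $W_{h+1}(f(x))$ by more than $\eta$. There are at most $2HT$ such numbers. They lie in $[0,H]$ and never increase, which bounds the number of cuts.
\end{proof}

\subsection{Regret-Optimal Algorithm}

Algorithm~\ref{alg:main} divides each episode into $J\in[H]$ nonempty blocks of consecutive stages, each of length at most $\lceil H/J\rceil\le2H/J$. Block $j$ starts at stage $h_j$, with $h_1=1$ and $h_{J+1}=H+1$. The estimates are refitted before each block. The choice $J=H$, which refits before every step, gives the optimal rate. Like the method of \cite{YNW}, the algorithm needs to optimize over actions. It does not use the partitions, the dimensions or $L_2$.

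\begin{algorithm}[htb]
\caption{Upper Confidence Control with Two-Sided Cuts}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} $L$, a number of blocks $J\in[H]$, and a tolerance $0<\eta\le LD/T$.
\State \textbf{Initialize:} $B\gets\emptyset$ and $U_h\gets H$ for all $h\in[H]$.
\For{episode $k=1,\dots,K$}
\For{block $j=1,\dots,J$}
\State Run $\textsc{Refit}(B)$.
\For{stage $h=h_j,\dots,h_{j+1}-1$}
\State Play an action $a^k_h$ with $U_h(s^k_h,a^k_h)\ge W_h(s^k_h)-\eta$.
\State Add $x^k_h$ to $B$, and store $r(x^k_h)$ and $f(x^k_h)$.
\EndFor
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Regret Analysis}

\subsection{Main Results}

To treat all dimensions together, let $\Psi_d(u)=\int_0^u\min\{1,t^{-1/d}\}\,dt$. For $d>1$ we have $\Psi_d(u)\le\frac{d}{d-1}u^{1-1/d}$. The function $\Psi_1$ grows logarithmically, and $\Psi_d$ is bounded for $d<1$. Comparison with the integral gives
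\begin{equation}\label{eq:psi}
\sum_{q=1}^N\min\{1,(c/q)^{1/d}\}\le c\,\Psi_d(N/c)\qquad(c>0).
\end{equation}

\begin{theorem}[{\bf Regret with $J$ Blocks}]\label{thm:blocks}
Suppose Assumption~\ref{as:main} holds, together with (S) or (F). There is an absolute constant $C$ such that, for all $H$, $K$ and $J\in[H]$, Algorithm~\ref{alg:main} satisfies
\[
\reg(K)\le C\kappa LD\Big[\frac HJ\,\Psi_d(JK)+J(J-1)\,\Psi_{d_S}(K/J)\Big]+CHJ .
\]
\end{theorem}

\begin{theorem}[{\bf Optimal Regret without Continuous Transitions}]\label{thm:main}
Suppose Assumption~\ref{as:main} holds with $d>1$. The constants below depend only on the dimensions.
\begin{enumerate}
\item Suppose (S) holds with $d_S<d$, and take $J=H$. Then for every transition function,
\[
\reg(K)=O\big(LD(HK)^{1-1/d}+LDH^2\Psi_{d_S}(K/H)+H^2\big).
\]
In particular, fix $d'\in(1,d)$ with $d'\ge d_S$. If $LD\ge1$ and $K\ge H^{(d+d')/(d-d')}$, then
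\[
\reg(K)=O\big(LD(HK)^{1-1/d}\big).
\]
\item Suppose (S) or (F) holds, and take $J=\lceil H^{d/(d+2)}\rceil$. Then
\[
\reg(K)=O\big(\kappa LD\,H^{1-1/(d+2)}K^{1-1/d}+H^2\big).
\]
\end{enumerate}
\end{theorem}

When neither (S) nor (F) is available, the exponent of $K$ is unchanged, but the horizon costs more.

\begin{theorem}[{\bf Arbitrary States and Transitions}]\label{thm:free}
Under Assumption~\ref{as:main} alone, and for any $J$, Algorithm~\ref{alg:main} has regret $O(LDH^2\Psi_d(K/H)+H^2)$. For $d>1$ this is $O(LDH^{1+1/d}K^{1-1/d}+H^2)$.
\end{theorem}

\paragraph{About Small $K$:} The improvement over \eqref{eq:ynw} does not require $K$ to be large compared with $H$. Put $\Lambda=(1+L_2)LD$. For $d>1$, Theorem~\ref{thm:blocks} with $J=1$ gives $O(\Lambda HK^{1-1/d}+H)$ under (F). The first term equals \eqref{eq:ynw} multiplied by $(\Lambda^d/K)^{1/(d(d+1))}$. This factor is below one whenever \eqref{eq:ynw} is below the trivial bound $HK$.

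\subsection{Proofs of the Main Theorems}

Let $E_h=U_h-Q^*_h$ and $F_h=W_h-V^*_h$ be the estimation errors, so that $F_{H+1}=0$. By Lemma~\ref{lem:opt}, they take values in $[0,H]$, are $2L$-Lipschitz, and are pointwise nonincreasing in time. The Bellman equation for $Q^*$ gives
\begin{equation}\label{eq:delta}
\delta_h(x)=E_h(x)-F_{h+1}(f(x)).
\end{equation}
At step $(k,h)$, with the estimates in force at that step, the choice of action gives
\begin{equation}\label{eq:step}
g^k_h+F_h(s^k_h)\le E_h(x^k_h)+\eta=\delta^k_h+F_{h+1}(s^k_{h+1})+\eta,
\qquad\text{where }\delta^k_h:=\delta_h(x^k_h).
\end{equation}
We need two lemmas. The first bounds the Bellman errors along the trajectory. We write $t_+=\max\{t,0\}$.

\begin{lemma}[Bellman Errors]\label{lem:errors}
Under the hypotheses of Theorem~\ref{thm:blocks},
\[
\sum_{k,h}(\delta^k_h)_+\le H+200\,\kappa LD\,\frac HJ\,\Psi_d(JK).
\]
\end{lemma}

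\begin{proof}
In the first block of the first episode, every $U_h$ equals $H$. The Bellman error there is at most $0$ for $h<H$ and at most $H$ for $h=H$, so this block contributes at most $H$. In each of the other $JK-1$ blocks, \emph{mark} one step with the largest Bellman error.

Consider a marked step at stage $h$ with pair $x$, and let $x'$ be a pair played at any stage of any earlier block. \textsc{Refit} guarantees that $|\delta_h(x')|\le\eta$. By \eqref{eq:delta},
\begin{equation}\label{eq:compare}
\delta_h(x)\le\eta+2L\,\dist(x,x')+2L\,\dist_\cS(f(x),f(x')).
\end{equation}
In particular, every marked error is at most $4\kappa LD+\eta$.

We claim that for every integer $i\ge0$ with $2^i\le T$, at most $6\cdot2^i$ marked errors exceed
\[
\theta_i=8\kappa LD\,2^{-i/d}+4\kappa\eta .
\]
Partition $\cX$ into at most $n=2^i$ cells of diameter at most $D2^{-i/d}$.

Suppose (F) holds. If a marked pair shares its cell with an earlier marked pair, then \eqref{eq:compare} bounds its error by $\eta+2\kappa LD2^{-i/d}\le\theta_i$. So at most $n$ marked errors exceed $\theta_i$.

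Suppose (S) holds. Partition $\cY$ into at most $m=2^{\lceil id_S/d\rceil}\le n$ cells, again of diameter at most $D2^{-i/d}$. List in order of time the marked steps whose errors exceed $\theta_i$. To a listed step at stage $h$, attach the functions $E_h$ and $F_{h+1}$ in force at that step. Theorem~\ref{thm:cells} applies with $\alpha=2LD2^{-i/d}$ and $p=\kappa$. Its second condition holds because earlier listed steps lie in earlier blocks. So the list has length at most $n+m+m^{1+1/p}$. If $d_S<d$, then $(1+1/p)d_S\le d$, and hence
\[
m^{1+1/p}\le(2n^{d_S/d})^{1+1/p}\le4n .
\]
If $d_S=d$, then $m=n\le T\le2^p$, and hence $m^{1+1/p}\le2n$. This proves the claim.

Now consider the $q$-th largest marked error. If $q>6$, choose $i$ with $6\cdot2^i<q\le12\cdot2^i$. The claim bounds this error by $\theta_i$, and $2^{-i}\le12/q$. Together with the uniform bound above, this shows that for every $q$ the error is at most
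\[
8\kappa LD\min\{1,(12/q)^{1/d}\}+4\kappa\eta .
\]
By \eqref{eq:psi}, and since $\eta JK\le LD\le LD\,\Psi_d(JK)$, these bounds sum to at most $100\kappa LD\,\Psi_d(JK)$. Each block has at most $2H/J$ steps, and the lemma follows.
\end{proof}

Inequality \eqref{eq:step} telescopes inside a block. It does not telescope across blocks, because refitting lowers the estimate at the current state. The second lemma controls this loss.

\begin{lemma}[Bounded Reuse]\label{lem:reuse}
Let $(\cZ,\rho)$ have type $(D,d)$, and let $z_1,\dots,z_K\in\cZ$. Suppose that numbers $u_k\le H$ and $v_k\ge0$ satisfy
\[
u_k\le v_{k'}+2L\rho(z_k,z_{k'})\qquad\text{for all }k'<k .
\]
Then for every integer $J\ge1$,
\[
\sum_{k=1}^Ku_k\le\Big(1+\frac1J\Big)\sum_{k=1}^Kv_k+H+16LDJ\,\Psi_d(K/J).
\]
\end{lemma}

\begin{proof}
Regard the cells of $\cP_i$ as the nodes at depth $i$ of a tree. Every node has at most two children. Give each node room for $2J$ indices. For $k=1,\dots,K$ in turn, place $k$ in the shallowest node that contains $z_k$ and is not yet full.

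We bound $u_1$ by $H$. Let $k>1$. If the node of $k$ already held an index, apply the hypothesis with the most recent index $k'$ placed there. Otherwise the node is not the root, and its parent is full. In that case, average the hypothesis over the $2J$ indices of the parent. Each $v_{k'}$ is used at most once with weight $1$, and at most twice with weight $1/(2J)$. Its total weight is therefore at most $1+1/J$.

It remains to sum the distances. All of them are at most $D$. For an index at depth $i\ge1$, the distances used are at most the diameter of the parent, which is at most $D2^{-(i-1)/d}$. Fewer than $8J\cdot2^{i-1}$ indices have depth at most $i$. So if we sort the indices by depth, the $q$-th one uses distances at most $D\min\{1,(8J/q)^{1/d}\}$. By \eqref{eq:psi}, these bounds sum to at most $8DJ\,\Psi_d(K/J)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blocks}]
Write $F^{k,j}$ for the errors in force during block $j$ of episode $k$. Define
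\[
v_{k,j}=F^{k,j}_{h_j}(s^k_{h_j})\quad(1\le j\le J),\qquad
u_{k,j}=F^{k,j-1}_{h_j}(s^k_{h_j})\quad(2\le j\le J+1).
\]
These are the errors at the first state of block $j$, after and before refitting. Note that $u_{k,J+1}=0$. Let $u_j=\sum_ku_{k,j}$ and $v_j=\sum_kv_{k,j}$. Let $R_j$ be the sum of $g^k_h$, and $\Delta_j$ the sum of $(\delta^k_h)_++\eta$, over all episodes and all stages of block $j$. Summing \eqref{eq:step} gives
\begin{equation}\label{eq:block}
R_j+v_j\le\Delta_j+u_{j+1}\qquad(1\le j\le J).
\end{equation}

Let $2\le j\le J$ and $k'<k$. Block $j$ of episode $k'$ precedes block $j-1$ of episode $k$. The errors decrease in time and are $2L$-Lipschitz, so
\[
u_{k,j}\le F^{k',j}_{h_j}(s^k_{h_j})\le v_{k',j}+2L\,\dist_\cS(s^k_{h_j},s^{k'}_{h_j}).
\]
These states lie in $\cY$, which has type $(\kappa D,d_S)$. Lemma~\ref{lem:reuse} therefore gives
\[
u_j\le\lambda v_j+\Gamma,\qquad\text{where}\quad\lambda=1+\frac1J,\quad\Gamma=H+16\kappa LDJ\,\Psi_{d_S}(K/J).
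\]
Insert this in \eqref{eq:block} for $j<J$, multiply the $j$-th inequality by $\lambda^{j-1}$, and sum over $j\in[J]$. The terms $v_2,\dots,v_J$ cancel. Since $v_1$, $R_j$ and $\Delta_j$ are nonnegative and $1\le\lambda^{j-1}\le e$, we obtain from \eqref{eq:regret} that
\[
\reg(K)=\sum_{j=1}^JR_j\le e\sum_{j=1}^J\Delta_j+e(J-1)\Gamma .
\]
Lemma~\ref{lem:errors} and $\eta T\le LD$ complete the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The first bound of part 1 is Theorem~\ref{thm:blocks} with $J=H$, since $\kappa$ depends only on the dimensions. For the second bound, note that
\[
H^2\Psi_{d_S}(K/H)\le H^2\Psi_{d'}(K/H)\le\frac{d'}{d'-1}H^{1+1/d'}K^{1-1/d'} .
\]
The inequality $H^{1+1/d'}K^{1-1/d'}\le(HK)^{1-1/d}$ is equivalent to $K\ge H^{(d+d')/(d-d')}$. The term $H^2$ is absorbed, because $LD\ge1$ and $K\ge H$ imply $LD\,\Psi_{d_S}(K/H)\ge1$.

For part 2, the bracket in Theorem~\ref{thm:blocks} is $O\big((HJ^{-1/d}+J^{1+1/d})K^{1-1/d}\big)$. With the stated $J$, both $HJ^{-1/d}$ and $J^{1+1/d}$ are $O(H^{(d+1)/(d+2)})$.
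\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
This time let $u_{k,h}=E_h(x^k_h)$ and $v_{k,h}=F_h(s^k_h)$, both evaluated with the estimates in force at step $(k,h)$. Put $v_{k,H+1}=0$. For $k'<k$, the Bellman error of $x^{k'}_h$ is at most $\eta$ at step $(k,h)$. By \eqref{eq:delta} and monotonicity in time,
\[
u_{k,h}\le(v_{k',h+1}+\eta)+2L\,\dist(x^k_h,x^{k'}_h).
\]
Apply Lemma~\ref{lem:reuse} on $\cX$ with $H$ in place of $J$. Together with the inequality in \eqref{eq:step}, it gives
\[
\sum_k(g^k_h+v_{k,h})\le\Big(1+\frac1H\Big)\sum_kv_{k,h+1}+3\eta K+H+16LDH\,\Psi_d(K/H).
\]
Multiply by $(1+1/H)^{h-1}$ and sum over $h$, as before. This yields
\[
\reg(K)\le e\big(3LD+H^2+16LDH^2\Psi_d(K/H)\big).
\]
The theorem follows because $H^2\Psi_d(K/H)\ge1$.
\end{proof}

\subsection{Optimality}

The next theorem matches part 1 of Theorem~\ref{thm:main}. Other diameters follow by rescaling the metric.

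\begin{theorem}[{\bf Minimax Lower Bound}]\label{thm:lower}
Let $\cS=[0,1]^{d_S}$ and $\cA=[0,1]^{d_A}$ for positive integers $d_S,d_A$, and give $\cX$ the maximum norm. Put $d=d_S+d_A$ and $\tau=\lceil d/d_A\rceil$. Suppose $H\ge\tau$ and $L\le(HK)^{1/d}$. There is a $1$-Lipschitz transition function with the following property. For every randomized algorithm and every fixed initial state, some reward function makes all $Q^*_h$ $L$-Lipschitz and gives
\[
\mathbb{E}[\reg(K)]\ge\frac{L\,(HK)^{1-1/d}}{32\,\tau^2}.
\]
\end{theorem}

Assumption~\ref{as:main} alone does not suffice for this rate, at least for deterministic algorithms such as ours.

\begin{theorem}[{\bf Unrestricted States Are Harder}]\label{thm:hard}
Let $d\ge2$ and $H\ge3$ be integers, and let $K$ be sufficiently large in terms of $d$ and $H$. There are finite sets $\cS,\cA$, an initial state, and a pseudometric of type $(2,d)$ on $\cX$ with the following property. For every deterministic algorithm, some system satisfying Assumption~\ref{as:main} with $L=1$ gives
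\[
\reg(K)\ge c_d\,\frac{HK^{1-1/d}}{(\log H)^{1/d}},
\]
where $c_d>0$ depends only on $d$.
\end{theorem}

Both proofs are in the appendix. The first hides one small reward bump in a system that can reach any point in $\tau$ steps. The second hides a different good action at every stage, in such a way that trying an action at one stage reveals nothing about its value at the others.

\section{Examples and Extensions}

\subsection{Euclidean States and Actions}

Consider the cubes of Theorem~\ref{thm:lower}. Condition (S) holds with $D=2$ and $d_S\le d-1$, whatever $f$ is. In Theorem~\ref{thm:main}, take $d'=d(2d-1)/(2d+1)$. This number lies strictly between $d-1$ and $d$, and $(d+d')/(d-d')=2d$. So for $H\ge\tau$, $K\ge H^{2d}$ and $1\le L\le(HK)^{1/d}$, the minimax regret over all systems with $L$-Lipschitz $Q^*$ is
\[
\Theta\big(L\,(HK)^{1-1/d}\big),
\]
with constants depending only on $d$. The same holds for the class of \cite{YNW} on these cubes, uniformly over all $L_2\ge1$.

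\subsection{Stage-Dependent Systems}

Suppose each stage has its own $f_h$ and $r_h$, and that (S) or (F) holds at every stage with the same parameters. Run Algorithm~\ref{alg:main} with $J=1$, and let \textsc{Refit} test $\delta_h$ only on pairs played at stage $h$. Lemma~\ref{lem:opt} is unchanged. In the proof of Lemma~\ref{lem:errors}, fix $h$ and mark the steps $(k,h)$ with $k\ge2$. This gives $\sum_{k\ge2}(\delta^k_h)_+\le100\kappa LD\,\Psi_d(K)$. Inequality \eqref{eq:step} telescopes over each episode, so for all $K$,
\[
\reg(K)\le H+101\,\kappa LDH\,\Psi_d(K).
\]
On the cubes above, with $H\ge\tau$ and $1\le L\le K^{1/d}$, this is $O(LHK^{1-1/d})$. The appendix gives a matching lower bound. Having the same dynamics and rewards at every stage thus saves a factor of order exactly $H^{1/d}$ for large $K$.

\section{Conclusion}

When the states have lower dimension than the state-action pairs, a deterministic system with Lipschitz $Q^*$ can be learned at the rate of a noiseless Lipschitz bandit, and continuity of the transitions does not improve that rate. Three questions remain open. We do not know whether the requirement $K\ge\mathrm{poly}(H)$ is necessary. When $d_S=d$, as with finitely many actions, our exponent of $H$ is $1-1/(d+2)$ rather than $1-1/d$. For unrestricted states, Theorems~\ref{thm:free} and~\ref{thm:hard} differ by a factor $(H\log H)^{1/d}$, and the latter does not cover randomized algorithms.

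\appendix
\section{Missing Proofs}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $f(x)$ consist of the last $d_S$ coordinates of $x\in[0,1]^d$. This map is $1$-Lipschitz. The pair $x_h$ at stage $h$ consists of the last $d$ coordinates of $(s_1,a_1,\dots,a_h)$. Since $\tau d_A\ge d$, this has two consequences. First, $\tau$ consecutive actions can make the last of the $\tau$ pairs equal to any prescribed point. Second, for fixed later actions, $x_{h+i}$ is a $1$-Lipschitz function of $x_h$, and it does not depend on $x_h$ when $i\ge\tau$.

Let $M=\lceil(2T)^{1/d}\rceil\le4T^{1/d}$ and $\epsilon=1/(2M)$. The unit cube contains $M^d\ge2T$ disjoint open cubes of radius $\epsilon$. For each center $z$, define
\[
r_z(x)=\frac L\tau\,\big(\epsilon-\|x-z\|_\infty\big)_+\in[0,1].
\]
By the second consequence, $Q^*_h$ is a supremum of $L$-Lipschitz functions, so it is $L$-Lipschitz. By the first, $V^*_1\ge\lfloor H/\tau\rfloor L\epsilon/\tau\ge HL\epsilon/(2\tau^2)$.

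Fix the random seed of the algorithm and run it with zero rewards. It visits at most $T$ of the open cubes. If it misses the cube of $z$, then its run under $r_z$ is identical and earns nothing. Averaging over $z$ and the seed, we find a center $z$ for which this happens with probability at least $1/2$. Regret is never negative, so for this $z$,
\[
\mathbb{E}[\reg(K)]\ge\frac{KHL\epsilon}{4\tau^2}\ge\frac{LT^{1-1/d}}{32\tau^2}.\qedhere
\]
\end{proof}

\begin{proof}[Lower bound for stage-dependent systems]
Keep the same $f$, and now take $M=\lceil(2K)^{1/d}\rceil$ and $\epsilon=1/(2M)$. For each stage $h$ divisible by $\tau$, draw an independent uniform center $z_h$ and set $r_h(x)=L(\epsilon-\|x-z_h\|_\infty)_+\in[0,1]$. The other stages give no reward. Each $x_h$ influences at most one rewarded stage, so $Q^*_h$ is $L$-Lipschitz. An optimal policy earns $L\epsilon$ at every rewarded stage.

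Fix one rewarded stage, and condition on the seed and on all other centers. The algorithm plays only $K$ pairs at this stage. By the preceding argument, with probability at least $1/2$ it earns nothing there in any episode. Summing over the rewarded stages, the expected regret is at least $\frac12K\lfloor H/\tau\rfloor L\epsilon\ge LHK^{1-1/d}/(32\tau)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
We use rewards in $[-\frac12,\frac12]$. Adding $\frac12$ to all of them changes neither the regret nor the Lipschitz constants. We index optimal values by the number $n$ of steps that remain. Put
\[
M=2K+H,\quad\beta=\lceil\log_2(H+1)\rceil,\quad w=\lceil M^{1/d}\rceil,\quad
\gamma=\frac1{2w\lceil(2\beta+2)^{1/d}\rceil},\quad\mu_n=\gamma(n-2)_+ .
\]
For $j\in[\beta]$, let $\bit_j(n)$ be the $j$-th lowest binary digit of $n$. A system is specified by distinct indices $i_3,\dots,i_H\in[M]$. Write $\nu(i)=n$ if $i=i_n$, and $\nu(i)=0$ if $i$ is none of them.

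\emph{The system.} Every state offers a nonempty set of \emph{labels}. We take $\cA$ large enough, and at each state we fix a map from $\cA$ onto the offered set. The states, the offered sets and these maps do not depend on $\nu$.
\begin{itemize}
\item For each $j\in[\beta]$, $b\in\{0,1\}$ and $t\in\{0,3,4,\dots,H\}$, there is a \emph{chain} of states $u=0,\dots,H$. Each of them offers a single label of its own. Define
\[
\phi_{j,b,t}(u)=\II[\bit_j(u+2)=b]\cdot\big(\mu_{u+1}+\gamma\,\II[u+2=t]\big)\in[0,H\gamma].
\]
State $u<H$ moves to $u+1$ with reward $\phi_{j,b,t}(u+1)-\phi_{j,b,t}(u)$. State $H$ is absorbing, with reward $0$. Since $\phi_{j,b,t}(0)=0$, the first $n$ steps of the chain earn $\phi_{j,b,t}(n)$.
\item All other states are \emph{hubs}. Each hub has a clock in $[H]$ and gives reward $0$. The initial state is a hub with clock $H$. The other hubs are the triples $(c,i,\omega)\in[H]\times[M]\times\{0,1\}$, and the clock of such a hub is $\max\{c-1,1\}$.
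\item Every hub offers the labels $\mathrm{try}(i)$ for all $i\in[M]$. At a hub with clock $c$, the label $\mathrm{try}(i)$ leads to the hub $(c,i,\II[\nu(i)=c])$.
\item The hub $(c,i,1)$ also offers $\mathrm{exit}(i,j,b)$ for all $j$ and $b$. The hub $(c,i,0)$ offers it only when $b\ne\bit_j(c)$. This label leads to the start of the chain $(j,b,\nu(i))$.
\end{itemize}

\emph{Optimal values.} With $n-1\ge1$ steps remaining, $\mathrm{exit}(i,j,b)$ is worth
\begin{equation}\label{eq:exit}
\phi_{j,b,\nu(i)}(n-2)=\II[\bit_j(n)=b]\cdot\big(\mu_{n-1}+\gamma\,\II[\nu(i)=n]\big).
\end{equation}
We claim that with $n\in[H]$ steps remaining, $\mathrm{try}(i)$ is worth $\mu_{n-1}+\gamma\II[\nu(i)=n]$ at every hub, whatever its clock $c$.

This is clear for $n=1$. For $n\ge2$, the best try at the next hub is worth $\mu_{n-1}$, by induction. If $\nu(i)\ne n$, then by \eqref{eq:exit} no exit offered there is worth more. If $\nu(i)=n$, then the next hub offers an exit with $b=\bit_j(n)$. Indeed, either $c=n$ and all pairs $(j,b)$ are offered, or $c$ and $n$ differ in some digit $j$. That exit is worth $\mu_{n-1}+\gamma$, and no label there is worth more. This proves the claim.

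Thus the optimal value of a pair depends only on its label and on $n$, and it lies in $[-H\gamma,H\gamma]$. For each $n$, the values of any two tries differ by at most $\gamma$. So do the values of any two exits with the same $(j,b)$. The initial state is worth $\mu_H=(H-2)\gamma$.

\emph{The metric.} The cube $[0,1]^d$ contains $2\beta+2$ subcubes of side $w\gamma$ at mutual distance at least $w\gamma$ in the maximum norm. Place the $M$ tries in one subcube, on a grid of spacing $\gamma$. Do the same for the $M$ exits of each $(j,b)$, using a new subcube each time. Place the chain labels, of which there are at most $2\beta H(H+1)$, in the last subcube at spacing $2H\gamma$. For large $K$ they fit, and $w\ge2H$.

Define the distance between two state-action pairs as the distance between their labels. This pseudometric has type $(2,d)$. By the bounds above, every $Q^*_h$ is $1$-Lipschitz. All rewards have absolute value at most $H\gamma\le w\gamma/2\le\frac12$.

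\emph{The adversary.} Run the deterministic algorithm for $K$ episodes with $\nu\equiv0$. For each $n$, it tries at most $K$ indices at clock $n$. It takes at most $K$ exits in total. Since $M=2K+H$, we can choose distinct $i_3,\dots,i_H$ so that $i_n$ is never tried at clock $n$ and never occurs in an exit that is taken. On the resulting system the algorithm produces exactly the same history.

In this history, the clock of a hub at which the algorithm acts equals the number of steps remaining. Any exit is therefore taken from a hub $(n,i,0)$ with $n-1$ steps remaining. It has $b\ne\bit_j(n)$, so it earns $0$ by \eqref{eq:exit}. Hence every episode earns $0$, and the regret is $K(H-2)\gamma$. For $K\ge H$ we have $\gamma=\Omega((K\log H)^{-1/d})$, which proves the theorem.
\end{proof}

\end{document}
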